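# Root Cause Analysis of Failures Needs Linearly Many Measurements under Every Causal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal knowledge gathered before a failure is expected to shorten the search for its root cause. Ikram et al. [2025] made this precise by a reduction to *Interactive Graph Search*: on suitable known graphs, $O(\log n)$ invariance tests locate a root cause among $n$ variables. We show that this speedup disappears when the tests have to be computed from data. We prove a conservation law that bounds the total evidence about all $n$ possible failures by the number of bits an adaptive algorithm reads. Suppose that a failure changes conditional probabilities by a relative amount of at most $\varepsilon\le 1/2$. Then in *every* causal Bayesian network, finding up to $k$ root causes with error probability $\delta$ requires reading $\Omega(n\log(k/\delta)/\varepsilon^2)$ bits. This holds even if the graph, the mechanisms and the failure modes are known and experiments are allowed. In particular, logarithmically many low-order tests need almost linearly many samples. For binary networks of in-degree $d$ and failures of size $\Theta(\varepsilon)$, the worst-case cost is $\Theta(n\log(dk/\delta)/\varepsilon^2)$. Among linear Gaussian systems with small shifts, the graph with no edges is asymptotically the easiest. Finally, under bounded degree and a faithfulness margin, a partial causal structure is enough to attain the lower bound.

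## 1 INTRODUCTION

Root Cause Analysis (RCA) asks which component of a system is responsible for a failure. A large system exports many metrics, and collecting and processing them takes time while the failure continues. One would therefore like to find the root cause after examining a small part of the system.

Causal models offer a way to do so. Ikram et al. [2022] treat a failure as a soft intervention and look for its target with conditional independence (CI) tests. Ikram et al. [2025] propose to learn the causal structure in advance, while the system is healthy. Given a graph with one sink and in-degree $d$, they reduce RCA to Interactive Graph Search (IGS) [Tao et al., 2019, Lu et al., 2023] and find a single root cause with $O(\log n+d\log_{1+d}n)$ marginal tests. By this measure, a chain is exponentially easier than a graph with no edges.

This count treats every test as an oracle of unit cost. On finite data, the same authors see the accuracy of their search fall as $n$ grows, which they attribute to the propagation of wrong answers. They also find that plain mutual information, which uses no graph, does well, and they ask when it is efficient. Two explanations are possible. Either a more robust search would recover the speedup, or the information that the search needs is not in the values it reads.

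**Our contribution.** We prove that the second explanation holds in every system whose failures have bounded severity. We measure the cost of RCA by the number of post-failure values read.

1. We represent the failures of any causal Bayesian network exactly as biases in independent coins, which connects RCA to lower bounds for distributed inference [Shamir, 2014, Braverman et al., 2016]. This yields a conservation law (Theorem 4.2) and a linear lower bound for each individual system (Theorem 4.3). To our knowledge, no such bound was known for RCA.
2. We show that the bounds are tight. We determine the worst-case dependence on the in-degree (Theorem 4.5), the leading constant for linear Gaussian systems (Proposition 6.1), and the severity at which logarithmic search becomes possible (Proposition 6.2).
3. We give an algorithm that meets the lower bound for multiple root causes from a partial structure, without knowing the failure modes (Theorem 5.1). With a wrong graph or no graph, it still puts a typical visible root cause on a short list (Theorem 5.2).

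## 2 BACKGROUND

Appendix A lists the divergences and standard inequalities that we use. Earlier work is discussed in Appendix B.

**Causal Bayesian Networks (CBNs).** A CBN consists of a directed acyclic graph $D$ and a conditional density $p_X(x\mid pa)$, called a *mechanism*, for each variable $X$ given its parents $Pa(X)$. The joint distribution $P$ is the product of the mechanisms. We write $P^{\mathbf S}$ for its marginal on a set $\mathbf S$.

**Invariance Tests.** Let $F$ indicate whether a sample was taken before or after the failure. An invariance test of *order* $q$ checks whether $F\perp\!\!\!\perp X\mid\mathbf Z$, where $|\mathbf Z|=q$. It is *marginal* if $q=0$.

**Partial Causal Structures.** Normal data typically determine $D$ only up to a completed partially directed acyclic graph (CPDAG), or up to a coarser graph if only low-order tests are used [Kocaoglu, 2023]. Such a graph gives each variable a set of *possible parents* that contains its true parents.

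## 3 PROBLEM FORMULATION

A *system* is a CBN with a set $\mathbf V$ of $n$ observed variables that may fail. It may contain further variables, observed or latent.

**Failures as Interventions.** Each $R\in\mathbf V$ has a *failure mode* $p'_R(x\mid pa)$. For a set of root causes $\mathbf T\subseteq\mathbf V$, the distribution $P_{\mathbf T}$ uses $p'_R$ in place of $p_R$ for all $R\in\mathbf T$. We abbreviate $P_{\{R\}}$ to $P_R$. The system has *severity* $\varepsilon>0$ if
$$|p'_R-p_R|\le\varepsilon\,p_R\quad\text{everywhere, for all }R\in\mathbf V .$$
We put $\psi=\min\{\varepsilon,\varepsilon^2\}$. The severity may exceed 1. In a discrete network whose conditional probabilities are at least $\rho$, all failure modes, including hard interventions, have severity $1/\rho$.

**Readings.** An algorithm has an unlimited supply of independent samples from $P_{\mathbf T}$. In one *reading*, it picks a sample and a function with at most $m$ values, and learns the value of that function on that sample. A *raw* reading returns one $m$-valued variable. General readings also cover quantized continuous metrics and alerts computed from many metrics at once.

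The algorithm may be adaptive and randomized, and it may return to earlier samples. It has *budget* $B$ if it never makes more than $B$ readings. Normal data and computation are free. An algorithm with expected cost $B$ can be stopped after $10B$ readings, losing at most $0.1$ in success probability.

**Linear Gaussian Systems.** We also consider systems in which each variable is an affine function of its parents plus a positive multiple of its own standard Gaussian noise. A failure shifts the mean of that noise by $\mu>0$. Here a reading returns the exact real value of one variable in one sample.

**Goals.** An algorithm achieves *$(k,\delta)$-recovery* if, for every $\mathbf T$ with $|\mathbf T|\le k$, it outputs $\mathbf T$ with probability at least $1-\delta$. We always take $1\le k\le n/2$ and $\delta\le1/4$ for this goal.

A weaker goal is to output a list of at most $l$ variables. Let $R_1,\dots,R_k$ be independent and uniform on $\mathbf V$, and let $\mathbf T=\{R_1,\dots,R_k\}$. The *top-$l$ accuracy* is the probability that $R_k$ is on the list. For $k=1$ this is the usual benchmark metric.

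## 4 RCA WITH A KNOWN GRAPH

In this section the algorithm knows the graph, all mechanisms and all failure modes. Only $\mathbf T$ is unknown. Proofs are in Appendix C.

Graph search is fast because one downstream variable answers a question about many ancestors. However, a variable that responds to the failure of a component also responds to that component's normal fluctuations. The more components it covers, the noisier it is. The next lemma is the basis for making this exact.

**Lemma 4.1.** *In a system of severity $\varepsilon$, each $R\in\mathbf V$ can be given a latent binary parent $C_R$, without changing any $P_{\mathbf T}$, so that the coins $C_R$ are independent and a failure at $R$ changes only the bias of $C_R$. The bias moves from $1/2$ to $(1+\varepsilon)/2$ if $\varepsilon\le1$, and from $1/(1+\varepsilon)$ to $1$ if $\varepsilon\ge1$.*

Whatever its graph, the system is thus a fixed noisy channel applied to $n$ independent coins. Hence RCA is at least as hard as an interactive version of a problem of Shamir [2014].

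> **Hide-and-Seek**
> INSTANCE: Each sample consists of $n$ independent coins, one of which has an altered bias. A sample can be examined only through short messages about it.
> QUESTION: *How many bits must be received to identify the altered coin?*

Let $\Pi_{\mathbf T}$ be the distribution of the algorithm's *transcript*, that is, its random seed and all values read, when the data come from $P_{\mathbf T}$. Define the rate
$$\eta=\frac{\varepsilon^2\ln m}{1-\varepsilon}\quad\text{for severity }\varepsilon<1,\qquad \eta=\frac{\mu^2}{2}\quad\text{for linear Gaussian systems.}$$
We write $H$ for the Hellinger distance and $\mathrm{kl}$ for the binary relative entropy.

**Theorem 4.2 (Conservation law).** *Every algorithm with budget $B$ satisfies*
$$\sum_{R\in\mathbf V}H^2(\Pi_\emptyset,\Pi_R)\le 7\psi B\ln m \tag{1}$$
*in every system of severity $\varepsilon$. If it uses only one sample, 7 can be replaced by 2. If $\varepsilon<1$, or if the system is linear Gaussian, then*
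$$\sum_{R\in\mathbf V}\mathrm{KL}(\Pi_\emptyset\,\|\,\Pi_R)\le\eta B. \tag{2}$$
*In a linear Gaussian system whose variables all lie in $\mathbf V$, (2) is an equality for every algorithm that reads $B$ distinct entries.*

The graph does not appear on either right-hand side. In the Gaussian case, the choice of readings affects only how a fixed amount of evidence is divided among the candidates.

**Theorem 4.3.** *For every system as in Theorem 4.2, every $k$, and every algorithm with budget $B$, the following hold. Part (a) applies whenever (1) does, and parts (b) and (c) apply whenever (2) does.*

*(a) The top-$l$ accuracy $\alpha$ satisfies $\sqrt\alpha\le\sqrt{l/n}+\sqrt{7\psi B\ln m/n}$.*

*(b) If $\alpha\ge l/n$, then $\mathrm{kl}(l/n\,\|\,\alpha)\le\eta B/n$.*

*(c) $(k,\delta)$-recovery requires $B\ge \dfrac{n\ln(k/\delta)}{8\eta}$.*

For bounded severity, both theorems remain true if the algorithm may draw each sample under an intervention of its choice. Clamping variables or rolling components back to their normal mechanisms therefore does not help.

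A test of order $q$ on $N$ post-failure samples uses $(q+1)N$ raw readings, so part (a) gives a trade-off.

**Corollary 4.4.** *Consider any system of $m$-valued variables with severity $\varepsilon$. Suppose an algorithm uses the post-failure data only through $t$ tests of order at most $q$, each on at most $N$ samples. If its top-$l$ accuracy is at least $1/2$ for some $l\le n/8$, then*
$$t\,(q+1)\,N\ \ge\ \frac{n}{56\,\psi\ln m}.$$

For fixed $d,m,\varepsilon$, every implementation of the IGS reduction with $O(\log n)$ tests thus needs $\Omega(n/\log n)$ samples. Testing every variable against its parents needs only $O(\log n)$, as the next theorem shows.

**Theorem 4.5.** *Suppose that all variables lie in $\mathbf V$ and are $m$-valued, that the in-degree is at most $d\ge1$, and that $H(P_{\mathbf T\cup\{R\}},P_{\mathbf T})\ge v$ whenever $R\notin\mathbf T$. Then $(k,\delta)$-recovery is possible with*
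$$O\!\left(\frac{n\ln(dk/\delta)}{v^2}\right)\text{ raw readings and }O\!\left(\frac{\ln(n/\delta)}{v^2}\right)\text{ samples.}$$
*Conversely, let $\varepsilon\le1/2$ and $d\ge16$, and let $n\ge16d$ be a multiple of $2d$. There is such a binary system, with severity $\varepsilon$ and $v=\varepsilon/2$, in which $(k,\delta)$-recovery requires $\Omega(n\ln(dk/\delta)/\varepsilon^2)$ raw readings.*

The parameters $v$ and $\varepsilon$ are often comparable. Suppose that $\varepsilon\le1/2$, that all normal and failed conditional probabilities are at least $\rho$, and that each failure changes some entry by the full relative amount $\varepsilon$. Every parent configuration has probability at least $\rho^d$, so we may take $v^2=\rho^{d+1}\varepsilon^2/5$. For fixed $\rho,d,m$, all such systems therefore have the same cost, $\Theta(n\ln(k/\delta)/\varepsilon^2)$.

## 5 RCA WITH A PARTIAL GRAPH

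We now take away the knowledge of the graph and of the failure modes. The variables in $\mathbf V$ are $m$-valued. Each $X\in\mathbf V$ has a *window* $\mathbf S_X\subseteq\mathbf V$ of size at most $w$ that contains $X$, for example $X$ and its possible parents. The algorithm knows only the normal distribution of each window.

**Motivating Example.** Ikram et al. [2025] score $X$ by its dependence on $F$ given all its possible parents. With several root causes, this can implicate a healthy variable. Take $X_1\to X_2\to X_3$ and $\mathbf T=\{X_1,X_3\}$. All three variables depend on $F$, so exact marginal tests orient no edge of the CPDAG. Conditioning on the possible parents $\{X_1,X_3\}$ of $X_2$ opens the path $F\to X_3\leftarrow X_2$. Their Lemma C.4 therefore fails here, and we minimize over conditioning sets instead.

**Scoring Root Causes.** For a distribution $Q$ on $\mathbf S_X$, define
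$$\Delta_X(Q)=\min_{\mathbf Z\subseteq\mathbf S_X\setminus\{X\}}H\big(Q(X,\mathbf Z),\ Q(\mathbf Z)\,P(X\mid\mathbf Z)\big).$$
Let $\hat Q$ be the empirical distribution of the window after the failure, and let $v\in(0,\sqrt2]$ be a margin. The *invariance rule* raises an alarm for $X$ if $\Delta_X(\hat Q)\ge v/2$. The *shift rule* raises one if $H(\hat Q,P^{\mathbf S_X})\ge v/2$. Both are used with the constants $A=2^{m^w}$ and $c=v^2/32$.

Algorithm 1 spends few samples on most variables and more on those that keep raising alarms. It follows the elimination schemes of Even-Dar et al. [2006] and Malloy and Nowak [2014].

**Algorithm 1** RCA by Elimination

```
input  Windows S_X, alarm rule with constants A ≥ 1 and 0 < c ≤ 1,
       list size l ≤ n, error δ
output At most l variables
1: W ← V
2: for i = 1, ..., ⌊log₂ n⌋ + 1 do
3:     N_i ← ⌈ ln(2 · 4^i · A · l / δ) / c ⌉
4:     for X ∈ W do
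5:         Read the unread values of S_X in the first N_i samples.
6:         Remove X from W unless these N_i samples raise an alarm for X.
7:     If |W| > l + ⌊n/2^i⌋, keep any l + ⌊n/2^i⌋ members of W.
8: Return W.
```

**Theorem 5.1.** *Suppose that $Pa(X)\subseteq\mathbf S_X$ for all $X\in\mathbf V$, that $|\mathbf T|\le k$, and that $\Delta_R(P_{\mathbf T}^{\mathbf S_R})\ge v$ for all $R\in\mathbf T$. With the invariance rule and $l=k$, Algorithm 1 returns $\mathbf T$ with probability at least $1-\delta$. It uses*
$$O\!\left(\frac{n\,(m^w+\ln(l/\delta))}{v^2}\right)\text{ raw readings and }O\!\left(\frac{m^w+\ln(n/\delta)}{v^2}\right)\text{ samples.}\tag{3}$$

The margin condition is a quantitative form of faithfulness, imposed only at the root causes. For bounded $m$ and $w$, $\varepsilon\le1/2$ and $v=\Theta(\varepsilon)$, the cost (3) matches Theorem 4.3(c). In this regime, complete knowledge of the system saves at most a constant factor over a CPDAG.

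The conservation law also limits how far a typical failure can spread. This gives a guarantee for arbitrary windows, with latent confounders allowed. Call $R$ *visible* if $H(P_R^{\mathbf S_R},P^{\mathbf S_R})\ge v$, that is, if its failure alone shows in its own window.

**Theorem 5.2.** *Consider any system of severity $\varepsilon$ and any windows of size at most $w$. Let $\kappa=128\,\psi w\ln m/v^2$ and suppose that $\kappa k^2\le n$. Then $k$ independent uniform root causes move at most $\kappa k$ windows by Hellinger distance $v/4$ or more, in expectation. If a fraction $f$ of the variables is visible, Algorithm 1 with the shift rule has top-$l$ accuracy at least*
$$f-\delta-2\kappa k/l,$$
*at the cost (3).*

With $\mathbf S_X=\{X\}$, this concerns marginal scores, like the mutual information baseline. It shows that on every graph, a list whose length does not depend on $n$ captures most marginally visible root causes. Structure helps by improving visibility. If $Pa(R)\subseteq\mathbf S_R$, the likelihood ratio $P_R/P$ is a function of the window, so the window retains the whole distance $H(P_R,P)$.

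## 6 CASE STUDY

We solve three families of systems analytically, each with one root cause.

**No Edges.** By Theorem 4.3(b), top-1 accuracy $1-\delta$ requires $(2-o(1))\,n\ln(1/\delta)/\mu^2$ readings in every linear Gaussian system, as $n\to\infty$.

**Proposition 6.1.** *Fix $\mu>0$ and $\delta\in(0,1)$. In the linear Gaussian system with no edges, top-1 accuracy $1-\delta-o(1)$ is attained with budget*
$$\frac{2n}{\mu^2}\left(\ln\frac1\delta+\mu+\mu^2\right).$$

The two bounds agree as $\mu\to0$. The graph that needs the most marginal tests thus needs the fewest readings, asymptotically.

**Gaussian Chain.** Let $X_0=0$ and $X_i=X_{i-1}+e_i$, with $\mu\le1$. For $i<j$, the difference $X_j-X_i$ has variance $j-i$. Its mean is $\mu$ if the root cause lies in $(i,j]$, and $0$ otherwise. Comparing its sample mean with $\mu/2$ is an order-one test with error at most $\exp(-N\mu^2/(8(j-i)))$.

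For $\log_2n\le t\le n$, test $t$ nearly equal segments and then bisect the faulty one. This uses $O(t)$ tests, and $N=O((n/t)\ln n/\mu^2)$ samples suffice by a union bound. Theorem 4.3(b) gives $tN=\Omega(n/\mu^2)$, so the whole trade-off curve is attained up to a logarithm.

**Crashes.** A severe failure makes a normally rare event permanent. Graph search can then be useful.

**Proposition 6.2.** *For $\varepsilon\ge1$ and $m=2$, top-1 accuracy $3/4$ requires $\Omega(n/\varepsilon+\log n)$ readings in every system of severity $\varepsilon$. For each $n\ge2$ and $\varepsilon\ge1$, there is a binary system of severity $\varepsilon$ in which $O(n/\varepsilon+\log n)$ raw readings suffice.*

A system with logarithmic cost therefore exists exactly when $\varepsilon=\Omega(n/\log n)$.

## 7 CONCLUSION

Counting invariance tests suggests that a causal graph can make RCA exponentially cheaper. Counting the values behind those tests shows that, for failures of bounded severity, the cost is at least linear on every graph. Causal knowledge remains useful for making failures visible and for separating root causes from the variables they affect, and a partial structure suffices for both.

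Our results have three limitations. We assume independent samples, whereas a system with memory could accumulate evidence internally. Our upper and lower bounds match only when the margin $v$ is comparable to the severity, which fails for faults confined to very rare states. Finally, we have not optimized the term $m^w$ in (3).

## A NOTATIONS

The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats, and $\mathrm{kl}(x\|y)$ is the relative entropy between Bernoulli distributions. Both $H$ and $\mathrm{KL}$ obey data processing, $\mathrm{KL}$ is jointly convex, and $H^2\le\mathrm{KL}$. We also use
$$\mathrm{kl}(x\|y)\ge2(x-y)^2,\qquad \mathrm{kl}(x\|y)\ge x\ln(1/y)-\ln2,\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}.$$

**Lemma A.1** [Agrawal, 2020]. *If $\hat Q$ is the empirical distribution of $N$ independent draws from a distribution $Q$ on $M$ points, then $\mathbb E\,e^{sN\,\mathrm{KL}(\hat Q\|Q)}\le(1-s)^{-(M-1)}$ for $0\le s<1$.*

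Taking $s=1/2$ and applying Markov's inequality gives
$$\Pr[H(\hat Q,Q)\ge v/4]\le2^Me^{-Nv^2/32}.\tag{4}$$

**Lemma A.2** (Efron–Stein; see Boucheron et al. [2013, Section 3.1]). *Let $\phi$ be a function of independent variables $R_1,\dots,R_k$, and let $\phi_i$ be any function of all of them except $R_i$. Then $\mathbb E\|\phi-\mathbb E\phi\|^2\le\sum_i\mathbb E\|\phi-\phi_i\|^2$.*

The vector-valued case follows from the scalar case by summing over coordinates.

## B RELATED WORK

**Root Cause Analysis.** The closest work is Ikram et al. [2025]. Their bounds count oracle tests, as do recent bounds for causal discovery [Franquesa Monés et al., 2026]. Noisy search [Feige et al., 1994] tolerates wrong answers, but assumes that an answer of constant reliability has constant cost. Corollary 4.4 shows that this assumption fails for RCA. Gangrade et al. [2017] bound the number of whole samples needed to detect changes in worst-case graphical models.

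Orchard et al. [2025] justify ranking by marginal outlier scores in polytrees. They also argue that in linear models only a small fraction of root causes produce a larger score downstream, which is a precursor of Theorem 5.2. Pham [2026] and Buljić [2026] examine empirically whether a graph is needed.

**Inference under Communication Constraints.** Shamir [2014] introduced Hide-and-Seek and proved lower bounds for one-pass protocols. Braverman et al. [2016] treat interactive protocols for product distributions, using an inequality of Jayram [2009]. After Lemma 4.1, our proof of (1) follows their method.

Dagan and Shamir [2018] replace independence by a condition on the correlations of likelihood ratios, in a spirit similar to Lemma 4.1. Applied to our setting, their Theorem 1 would give $\Omega(n/(\varepsilon^2\log(n/\varepsilon^2)))$ bits for one root cause and constant error, provided that $\varepsilon=O((\log n)^{-1/2})$. The exact representation in Lemma 4.1 removes both the restriction and the logarithmic loss. Inequality (2) then gives the dependence on $k$ and $\delta$. These papers do not concern causal models.

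**Adaptive Sensing.** For independent coordinates, which form the graph with no edges, a cost of order $n\log k$ is known [Malloy and Nowak, 2014, Castro, 2014]. Our proof of Theorem 4.3(c) compares sets of neighbouring sizes, as Castro does. The Gaussian case of (2) adapts a calculation of Arias-Castro et al. [2013] to dependent variables and reused samples.

## C THEOREMS AND PROOFS

### C.1 PROOF OF LEMMA 4.1

Let $a=\max\{0,1-\varepsilon\}$, $b=1+\varepsilon$ and $\theta=(1-a)/(b-a)$. Note that $b\theta+a(1-\theta)=1$. Since $ap_R\le p'_R\le bp_R$, the functions
$$p^1_R=\frac{p'_R-ap_R}{1-a},\qquad p^0_R=\frac{bp_R-p'_R}{b-1}$$
are conditional densities. Substitution gives
$$\theta p^1_R+(1-\theta)p^0_R=p_R,\qquad b\theta\,p^1_R+a(1-\theta)\,p^0_R=p'_R .$$
Let $R$ use the mechanism $p^{C_R}_R$, where $C_R$ is an independent coin. Its bias is $\theta$ normally and $b\theta$ after a failure at $R$. These are the stated biases, and summing out the coins recovers $P_{\mathbf T}$. ∎

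In this extended model, the likelihood ratio of $P_R$ to $P$ is $a+(b-a)C_R$.

### C.2 PROOF OF THEOREM 4.2

The seed has the same distribution under all hypotheses, so both $H^2$ and $\mathrm{KL}$ are averages over the seed. We may therefore assume that the algorithm is deterministic.

**Setup for bounded severity.** The algorithm is a decision tree with at most $m^B$ leaves. It involves finitely many samples $1,\dots,N$, and by adding unused ones we take $N$ to be a power of two. Each reading concerns one sample, so the event of reaching a leaf $\tau$ is a product $E_1(\tau)\times\dots\times E_N(\tau)$. Leaves with $\Pi_\emptyset(\tau)=0$ can be ignored because $P_R\ll P$. Expectations below are taken with no failure present.

Let $\lambda_{R,j}(\tau)=P_R(E_j(\tau))/P(E_j(\tau))$. If the samples in $J\subseteq\{1,\dots,N\}$ come from $P_R$ and the rest from $P$, the leaf has distribution
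$$\Pi_R^J(\tau)=\Pi_\emptyset(\tau)\prod_{j\in J}\lambda_{R,j}(\tau).\tag{5}$$
In particular, $\mathbb E\lambda_{R,j}=1$.

Let $C_{R,j}$ be the coin of $R$ in sample $j$, and put $\pi_{R,j}=\Pr[C_{R,j}=1\mid\tau]$. By the product form, $\pi_{R,j}=P(C_R=1\mid E_j(\tau))$. Hence
$$\lambda_{R,j}=a+(b-a)\pi_{R,j}.$$
The coins are mutually independent, so
$$\sum_{R,j}\mathbb E\,\mathrm{kl}(\pi_{R,j}\|\theta)=\sum_{R,j}I(C_{R,j};\tau)\le I\big((C_{R,j})_{R,j};\tau\big)\le B\ln m.\tag{6}$$
If $\varepsilon\le1$, then $\theta=1/2$ and, dropping subscripts,
$$(\lambda-1)^2=4\varepsilon^2(\pi-\tfrac12)^2\le2\varepsilon^2\,\mathrm{kl}(\pi\|\theta).\tag{7}$$

**Inequality (2) for $\varepsilon<1$.** By (5) and $\mathbb E\lambda_{R,j}=1$,
$$\mathrm{KL}(\Pi_\emptyset\|\Pi_R)=\sum_j\mathbb E[\lambda_{R,j}-1-\ln\lambda_{R,j}].$$
For $\lambda\ge1-\varepsilon$,
$$\lambda-1-\ln\lambda=\int_1^\lambda\frac{u-1}{u}\,du\le\frac{(\lambda-1)^2}{2(1-\varepsilon)}.$$
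Apply (7), sum over $R$, and use (6).

**Inequality (1).** We have $(\sqrt\lambda-1)^2\le2\psi\,\mathrm{kl}(\pi\|\theta)$. For $\varepsilon\le1$, this follows from (7) and $|\sqrt\lambda-1|\le|\lambda-1|$. For $\varepsilon\ge1$, we have $\lambda=\pi/\theta$, so
$$(\sqrt\lambda-1)^2=(\sqrt\pi-\sqrt\theta)^2/\theta\le(1+\varepsilon)\,\mathrm{kl}(\pi\|\theta)\le2\varepsilon\,\mathrm{kl}(\pi\|\theta).$$
With (5) and (6), this gives
$$\sum_{R,j}H^2(\Pi_\emptyset,\Pi_R^{\{j\}})\le2\psi B\ln m.\tag{8}$$
For $N=1$, this is the one-sample claim.

For general $N$ we reproduce the argument of Jayram [2009]. Fix $R$ and consider the unit vectors $u_J=\sqrt{\Pi^J_R}$. For disjoint $J$ and $J'$, (5) gives $\langle u_J,u_{J'}\rangle=\langle u_\emptyset,u_{J\cup J'}\rangle$. Therefore $\|u_J-u_{J'}\|=\|u_\emptyset-u_{J\cup J'}\|$.

Let $g_s$ be the average of $\|u_\emptyset-u_J\|^2$ over the sets $J$ of size $s$. For a power of two $s<N$, partition the samples uniformly at random into $r=N/s$ sets $J_1,\dots,J_r$ of size $s$. In any Euclidean space,
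$$\sum_{i<i'}\|u_{J_i}-u_{J_{i'}}\|^2\le r\sum_i\|u_{J_i}-u_\emptyset\|^2 .$$
Averaging over the partition gives $\binom r2g_{2s}\le r^2g_s$, that is, $g_{2s}\le2g_s/(1-1/r)$. Iterating,
$$H^2(\Pi_\emptyset,\Pi_R)=g_N\le Ng_1\prod_{i\ge1}(1-2^{-i})^{-1}\le3.5\sum_jH^2(\Pi_\emptyset,\Pi^{\{j\}}_R).$$
Together with (8), this proves (1).

**Experiments.** Suppose that, before first reading a sample, the algorithm may replace some of its mechanisms by mechanisms of its own choice. The replaced variables ignore their coins. Each leaf then specifies an intervention for each sample, and we compute $P(E_j)$ and $P_R(E_j)$ under that intervention. The likelihood ratio of the extended model is still $a+(b-a)C_R$, so all the steps above remain valid.

**Linear Gaussian systems.** Each variable in sample $j$ is a known affine function of that sample's noise vector $e^{(j)}$. The linear parts of these functions are linearly independent, since they form a triangular matrix with nonzero diagonal.

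Orthogonalize a new reading against the earlier readings of the same sample. Given the past, it is then equivalent to $\langle u,e^{(j)}\rangle$, where $u$ is a unit vector determined by the past and orthogonal to the directions already read in that sample. By induction on the readings, conditioning on the past fixes the components already read and leaves the distribution of the orthogonal components unchanged.

The new value is therefore $\mathcal N(0,1)$ under $P$ and $\mathcal N(\mu u_R,1)$ under $P_R$. By the chain rule, it adds $\mathbb E[\mu^2u_R^2/2]$ to $\mathrm{KL}(\Pi_\emptyset\|\Pi_R)$. Finally, $\sum_{R\in\mathbf V}u_R^2\le1$, with equality if $\mathbf V$ contains all variables. A repeated reading adds nothing. ∎

### C.3 PROOF OF THEOREM 4.3 AND COROLLARY 4.4

Fix $\mathbf T'\subseteq\mathbf V$ and regard $P_{\mathbf T'}$ as the normal distribution, with candidates $\mathbf V\setminus\mathbf T'$. Theorem 4.2 gives
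$$\sum_{R\in\mathbf V}H^2(\Pi_{\mathbf T'},\Pi_{\mathbf T'\cup\{R\}})\le7\psi B\ln m,\qquad\sum_{R\in\mathbf V}\mathrm{KL}(\Pi_{\mathbf T'}\|\Pi_{\mathbf T'\cup\{R\}})\le\eta B,\tag{9}$$
since the terms with $R\in\mathbf T'$ vanish.

**(a) and (b).** Take $\mathbf T'=\{R_1,\dots,R_{k-1}\}$ and $R=R_k$. Let $x$ and $y$ be the probabilities that $R$ is listed under $P_{\mathbf T'}$ and under $P_{\mathbf T'\cup\{R\}}$. Then $\mathbb Ey=\alpha$. Also $\mathbb Ex\le l/n$, because $R$ is uniform and independent of $\mathbf T'$.

By data processing, $\sqrt y\le\sqrt x+H(\Pi_{\mathbf T'},\Pi_{\mathbf T'\cup\{R\}})$. Minkowski's inequality and (9) give (a). Likewise, $\mathrm{kl}(\mathbb Ex\|\alpha)\le\mathbb E\,\mathrm{kl}(x\|y)\le\eta B/n$. The function $\mathrm{kl}(\cdot\|\alpha)$ is nonincreasing on $[0,\alpha]$, which gives (b).

**(c).** Let $\mathbf T$ be a uniform set of size $k$, let $R$ be uniform in $\mathbf T$, and put $\mathbf T'=\mathbf T\setminus\{R\}$. Let $x$ and $y$ be the probabilities that the output is $\mathbf T'$ under $P_{\mathbf T'}$ and under $P_{\mathbf T}$. Then $x\ge3/4$. For fixed $\mathbf T$, the $k$ possible sets $\mathbf T'$ are distinct wrong outputs, so $\mathbb Ey\le\delta/k$.

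Given $\mathbf T'$, the variable $R$ is uniform on $n-k+1\ge n/2$ candidates. By (9),
$$\frac{2\eta B}{n}\ge\mathrm{kl}(\mathbb Ex\|\mathbb Ey)\ge\frac34\ln\frac k\delta-\ln2\ge\frac14\ln\frac k\delta .$$

Corollary 4.4 follows from (a), because $\sqrt{1/2}-\sqrt{1/8}=\sqrt{1/8}$. ∎

### C.4 ANALYSIS OF ALGORITHM 1

**Lemma C.1.** *Algorithm 1 uses $O((n/c)\ln(2Awl/\delta))$ raw readings and $O(c^{-1}\ln(2An/\delta))$ samples. Let $\mathbf G\subseteq\mathbf L\subseteq\mathbf V$ with $|\mathbf L|\le l$. Suppose that on $N$ samples, each $X\in\mathbf G$ is silent with probability at most $Ae^{-cN}$, and each $X\notin\mathbf L$ raises an alarm with probability at most $Ae^{-cN}$. Then, with probability at least $1-\delta$, the output contains $\mathbf G$ and is contained in $\mathbf L$.*

*Proof.* In round $i$, each error probability is at most $\delta/(2\cdot4^il)$. Hence some member of $\mathbf G$ is silent in some round with probability at most $\delta/6$.

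Count the variables outside $\mathbf L$, surviving or not, for which the first $N_i$ samples would raise an alarm. By Markov's inequality, this count exceeds $n/2^i$ with probability at most $\delta/2^{i+1}$. These probabilities sum to at most $\delta/2$. If none of the bad events occurs, line 7 never removes a variable and $\mathbf G$ survives. In the last round $n/2^i<1$, so nothing outside $\mathbf L$ survives.

Round 1 makes at most $nN_1$ readings. Round $i\ge2$ uses $N_i-N_{i-1}\le3/c$ new samples. In each of them it reads at most $\min\{n,wn/2^{i-1}\}+z$ values, where $z=\min\{n,wl\}$. Over all rounds, the first terms sum to $O(n\ln(2w))$. The second terms sum to $O(n\ln(2wl))$, because
$$z\ln n=z\ln z+z\ln(n/z)\le n\ln(wl)+n.$$
This proves the bound on readings. The number of samples is the last $N_i$. ∎

### C.5 PROOF OF THEOREM 4.5

**Upper bound.** Take $\mathbf S_X=\{X\}\cup Pa(X)$. Raise an alarm when the product of $p'_X/p_X$ over the samples is at least 1. For every $\mathbf T$, the ratio $p'_X/p_X$ is the likelihood ratio of $P_{\mathbf T\cup\{X\}}$ to $P_{\mathbf T\setminus\{X\}}$.

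If $X\notin\mathbf T$, the square root of this ratio has mean at most $1-v^2/2$ under $P_{\mathbf T}$. If $X\in\mathbf T$, the same holds for its inverse square root. By Markov's inequality, the rule errs with probability at most $e^{-Nv^2/2}$. Apply Lemma C.1 with $\mathbf G=\mathbf L=\mathbf T$, $l=k$, $w=d+1$, $A=1$ and $c=v^2/2$.

**Construction for the lower bound.** There is a $d\times d$ matrix $M$ over $\mathbb F_2$ such that $(M^\top y,y)$ has Hamming weight greater than $d/5$ for every $y\ne0$. Indeed, the number of pairs $(x,y)\in\mathbb F_2^{2d}$ of weight at most $d/5$ is at most $2^{2d\,h_2(0.1)}<2^d$, where $h_2$ is the binary entropy in bits. For a uniformly random $M$, each such pair with $y\neq0$ satisfies $M^\top y=x$ with probability $2^{-d}$.

The system consists of $n/(2d)$ independent blocks. A block has $d$ sources $U$ and $d$ outputs $Y=MU+C$, where the entries of $U$ and $C$ are fair coins. A failure gives the variable's own coin the bias $(1+\varepsilon)/2$. The severity is $\varepsilon$, and the squared Hellinger distance caused by one more failure is $2-\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\ge\varepsilon^2/4$.

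Theorem 4.3(c) gives $B=\Omega(n\ln(k/\delta)/\varepsilon^2)$. Recovery implies top-1 accuracy at least $3/4$ for a single root cause. It remains to show that this accuracy requires $B=\Omega(n\ln d/\varepsilon^2)$.

**Simulation.** Suppose that no source has failed. Any nonempty parity of at most $d/5$ entries of $(U,Y)$ has the form $\langle x+M^\top y,U\rangle+\langle y,C\rangle$ with $x+M^\top y\ne0$. Hence any $\lfloor d/5\rfloor$ entries are uniform, conditionally on every value of $C$.

We can therefore generate the data as follows. Each block has a stream of independent copies of $C$. The first $\lfloor d/5\rfloor$ distinct readings of a block in a sample are answered by fair bits. The next reading *opens* the block: we take the next $C$ from its stream and draw $U$ uniformly subject to the answers already given. This reproduces the true distribution, even for adaptive readings, because the earlier answers have the same probability for every $C$. There are at most $5B/d$ openings in total.

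**Counting openings.** Let $s=\lfloor\ln d/(2\varepsilon^2)\rfloor$. For a block $\beta$, let $\mathcal E_\beta$ be the event that $\beta$ is opened more than $s$ times or that the output lies in $\beta$. With no failure,
$$\sum_\beta\Pr[\mathcal E_\beta]\le\frac{5B}{d(s+1)}+1 .$$
The event $\mathcal E_\beta$ depends on the stream of $\beta$ only through its first $s$ vectors. Suppose that a uniformly random output of $\beta$ fails. The $d$ likelihood ratios of these vectors are independent, with mean 1 and second moment $(1+\varepsilon^2)^s$. The $\chi^2$-divergence of their mixture from the uniform distribution is thus
$$\frac{(1+\varepsilon^2)^s-1}{d}\le d^{-1/2}.$$
All other randomness in the simulation is unchanged. Hence $\Pr[\mathcal E_\beta]$ increases by at most $d^{-1/4}/2\le1/4$.

A correct answer implies $\mathcal E_\beta$. Averaging over the blocks, the accuracy on failures of outputs is at most
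$$\frac{10B}{n(s+1)}+\frac{2d}{n}+\frac14\le\frac{10B}{n(s+1)}+\frac38 .$$
Outputs are half of the variables, so this accuracy must be at least $1/2$. Therefore $B\ge n(s+1)/80\ge n\ln d/(160\varepsilon^2)$. ∎

### C.6 PROOF OF THEOREM 5.1

If $X\notin\mathbf T$, the choice $\mathbf Z=Pa(X)$ shows that $\Delta_X(P_{\mathbf T}^{\mathbf S_X})=0$. If $X\in\mathbf T$, this score is at least $v$ by assumption.

For each $\mathbf Z$, both arguments of $H$ in the definition of $\Delta_X(Q)$ are images of $Q$ under fixed channels. Data processing and the triangle inequality give
$$|\Delta_X(Q)-\Delta_X(Q')|\le2H(Q,Q').$$
The invariance rule can therefore err only if $H(\hat Q,P_{\mathbf T}^{\mathbf S_X})\ge v/4$. By (4), this has probability at most $Ae^{-cN}$. Apply Lemma C.1 with $\mathbf G=\mathbf L=\mathbf T$. ∎

### C.7 PROOF OF THEOREM 5.2

Fix a window $\mathbf S$. Let $\phi(\mathbf T)=\sqrt{P_{\mathbf T}^{\mathbf S}}$ and $\sigma^2=2\psi w\ln m/n$. Apply the one-sample case of Theorem 4.2 to the algorithm that reads $\mathbf S$, with $P_{\mathbf T'}$ as the normal distribution. For every fixed $\mathbf T'$ and uniform $R$, this gives
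$$\mathbb E\|\phi(\mathbf T'\cup\{R\})-\phi(\mathbf T')\|^2\le\sigma^2 .$$

Adding $R_1,\dots,R_k$ one at a time yields $\|\mathbb E\phi(\mathbf T)-\phi(\emptyset)\|\le k\sigma$. This is at most $v/8$, because $\kappa k^2\le n$. Lemma A.2, with $\phi_i$ obtained by omitting the $i$-th draw, gives $\mathbb E\|\phi(\mathbf T)-\mathbb E\phi(\mathbf T)\|^2\le k\sigma^2$. By Chebyshev's inequality,
$$\Pr\big[H(P_{\mathbf T}^{\mathbf S},P^{\mathbf S})\ge v/4\big]\le\frac{64k\sigma^2}{v^2}=\frac{\kappa k}{n}.\tag{10}$$
Let $\mathbf L$ be the set of variables whose windows move by at least $v/4$. Summing (10) gives $\mathbb E|\mathbf L|\le\kappa k$, which is the first claim. It follows that $\Pr[|\mathbf L|>l]\le\kappa k/l$.

Now condition on $R_k=R$. Apply (10) to the window $\mathbf S_R$ and the other $k-1$ draws, with $P_R$ as the normal distribution. Except with probability $\kappa k/n\le\kappa k/l$, we have $H(P_{\mathbf T}^{\mathbf S_R},P_R^{\mathbf S_R})<v/4$. If $R$ is also visible, then $H(P_{\mathbf T}^{\mathbf S_R},P^{\mathbf S_R})>3v/4$.

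Thus, with probability at least $f-2\kappa k/l$, we have $|\mathbf L|\le l$ and the window of $R_k$ moves by more than $3v/4$. In that case, silence at $R_k$ or an alarm outside $\mathbf L$ requires an estimation error of at least $v/4$. Inequality (4) and Lemma C.1 with $\mathbf G=\{R_k\}$ complete the proof. ∎

### C.8 PROOFS OF PROPOSITIONS 6.1 AND 6.2

*Proof of Proposition 6.1.* Run the sequential test of Wald [1945] on each variable. Read fresh values until the likelihood ratio $\Lambda$ of failed to normal is at most $\delta$, which clears the variable, or at least $n^2$, which accuses it. By the maximal inequality for nonnegative martingales, the root cause is cleared with probability at most $\delta$. Some healthy variable is accused with probability at most $1/n$.

For a healthy variable, $-\ln\Lambda$ is a random walk with steps $\xi\sim\mathcal N(\mu^2/2,\mu^2)$. The Gaussian density is log-concave, so $\mathbb E[\xi-z\mid\xi\ge z]$ is nonincreasing in $z$. The expected overshoot at the first passage over $\ln(1/\delta)$ is therefore at most $\mathbb E[\xi\mid\xi\ge0]\le\mu+\mu^2/2$. By Wald's identity, the expected passage time is at most
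$$(2/\mu^2)\big(\ln(1/\delta)+\mu+\mu^2/2\big).$$
The $n-1$ passage times are independent and identically distributed, and they bound the lengths of the tests. The test of the root cause has expected length $O(\log n)$. By the law of large numbers and Markov's inequality, the stated budget is exceeded with probability $o(1)$. ∎

*Proof of Proposition 6.2.* The term $n/\varepsilon$ in the lower bound is Theorem 4.3(a). The term $\log n$ holds because each seed allows at most $2^B$ different outputs, so the accuracy is at most $2^B/n$.

For the construction, let $\theta=1/(1+\varepsilon)$ and $s=\max\{1,\lfloor1/(8\theta)\rfloor\}$. Split the variables into $\lceil n/s\rceil$ chains of length at most $s$. In each chain, let $X_i=X_{i-1}\vee C_i$, where $X_0=0$ and $C_i\sim\mathrm{Bernoulli}(\theta)$. A failure sets $C_i=1$, which has severity $\varepsilon$. The last variable of the faulty chain always equals 1. That of a healthy chain equals 1 with probability at most $s\theta\le1/2$.

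In successive samples, read the last variable of each remaining chain and discard the chains that show 0, until one is left. This takes $O(n/s+\log n)$ readings in expectation. In a fresh sample, find the first 1 in the remaining chain by binary search. It is the root cause unless an earlier coin equals 1, which has probability at most $(s-1)\theta\le1/8$. Stopping after eight times the expected cost loses at most a further $1/8$. ∎
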